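# Forward Basis Selection for Rank-$r$ Semidefinite Approximation Takes $r^{\Theta(r)}\ln(1/\epsilon)$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Yan (2012) proved that forward basis selection (FBS) converges geometrically over the simplex, with an iteration count linear in the sparsity of the target. They also applied FBS to positive semidefinite matrices. We ask whether rank then plays the role of sparsity, and find that it does not. Under strict complementarity, with all other parameters polynomial in the rank $r$, the worst-case number of iterations is $r^{\Theta(r)}\ln(1/\epsilon)$ for small $\epsilon$. Even a strongly convex quadratic with polynomial condition number can force $r^{\Omega(r)}$ iterations for polynomially many digits of accuracy. Without strict complementarity there is no dimension-free geometric rate: over the semidefinite cone, the $O(1/\epsilon)$ bound is attained by a rank-one target with condition number arbitrarily close to one.

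## 1 Introduction

We study the problem

$$\min_{X\in\mathbb S^n} f(X),\quad\text{s.t. } X\succeq0, \tag{1}$$

where $f$ is a differentiable convex function on the symmetric $n\times n$ matrices. The feasible set is the non-negative hull of the dictionary $V_{psd}=\{uu^T:\|u\|=1\}$. The sparsity of a feasible matrix over this dictionary is its rank.

Yuan and Yan (2012, Section 4.2) solve (1) by forward basis selection (FBS), which adds one atom per iteration and then refits all the weights. For bounded dictionaries they obtain an $O(1/\epsilon)$ iteration bound. For the simplex, their Theorem 2 gives a bound that is logarithmic in $1/\epsilon$ and linear in the sparsity of the competitor. Since $V_{psd}$ is the matrix version of the coordinate dictionary, one may ask:

*Does FBS approach a well-conditioned rank-$r$ minimizer in $\mathrm{poly}(r)\ln(1/\epsilon)$ iterations?*

There is reason to expect so. On the spectrahedron, Garber (2026) achieves such a bound using only extreme eigenvectors and line searches, and FBS does much more optimization per step. We prove the following.

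- Under strict complementarity, the worst-case cost of halving the error is $r^{\Theta(r)}$ iterations (Theorems 1 and 2).
- Strong convexity does not restore a polynomial bound (Theorem 3).
- Without strict complementarity, even rank one gives only a sublinear dimension-free rate (Theorem 4).

The lower bounds in Theorems 2 and 3 are the main contribution. They concern the fixed dictionary $V_{psd}$ and do not rely on adversarial tie-breaking.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $G[u]=u^TGu$, and $\oplus$ for block-diagonal sums. Vectors and matrices on a block are padded with zeros when needed. A nonzero vector stands for the atom that it spans.

As in Theorem 1 of Yuan and Yan (2012), we assume smoothness along single atoms: for all $X\in\mathbb S^n$, unit $u$ and $t\in\mathbb R$,

$$f(X+tuu^T)\le f(X)+t\,\nabla f(X)[u]+Lt^2/2. \tag{2}$$

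We fix a minimizer $\bar X$ with rank $r\ge1$, trace $\tau$ and smallest positive eigenvalue $\lambda$. It is *strictly complementary with gap* $\xi>0$ if

$$\bar P:=\nabla f(\bar X)-\lambda_{\min}(\nabla f(\bar X))I$$

has kernel $\mathrm{range}(\bar X)$ and all its other eigenvalues are at least $\xi$.

Our examples are indexed by an integer $d\ge2$. The symbol $\mathrm{poly}$ denotes a positive quantity at most $d^c$ for an absolute constant $c$. A family of instances is *regular* if its minimizers are strictly complementary and $L,\tau,1/\lambda,1/\xi\le\mathrm{poly}$. A *short fraction* has numerator and denominator bounded by $\mathrm{poly}$.

### 1.2 Forward Basis Selection over $V_{psd}$

Algorithm 1 is the non-negative FBS of Yuan and Yan (2012), except that we allow an initial set of atoms. We assume that its subproblems have solutions, and put $\epsilon_k=f(X^{(k)})-f(\bar X)$.

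> **Algorithm 1: FBS over $V_{psd}$.**
>
> Take a finite set $U^{(0)}$ of unit vectors, empty unless stated otherwise. For $k=0,1,\dots$:
>
> 1. Let $X^{(k)}$ minimize $f$ over $\{\sum_{u\in U^{(k)}}\alpha_uuu^T:\alpha\ge0\}$.
> 2. Let $u^{(k+1)}$ be a unit eigenvector for the smallest eigenvalue of $\nabla f(X^{(k)})$.
> 3. Set $U^{(k+1)}=U^{(k)}\cup\{u^{(k+1)}\}$.

A point $X$ of the current hull solves step 1 exactly when

$$\nabla f(X)[u]\ge0\ \text{ for all }u\in U^{(k)},\qquad\langle\nabla f(X),X\rangle=0. \tag{3}$$

Section 2 determines the rate under strict complementarity. Section 3 treats the convex variant and degenerate minimizers, and Section 4 gives an application to cutting planes. Section 5 discusses earlier work and Section 6 concludes. The proofs are collected in the appendix.

## 2 The Rate under Strict Complementarity

### 2.1 Upper Bound

We begin with the bound that our examples will match. It needs neither strong convexity nor quadratic growth, and it does not depend on $n$.

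**Theorem 1.** *Assume (2), and let $\bar X$ be strictly complementary with gap $\xi$. Put*

$$K_0=\lceil256L^2\tau^2/\xi^2\rceil,\qquad N_0=\big\lfloor(1+4\sqrt{\tau/\lambda})^r\big\rfloor.$$

*Then, from any initial set and for every integer $j\ge0$,*

$$\epsilon_{K_0+jN_0}\le8L\tau^2\Big(1+\frac{\xi}{144L\tau}\Big)^{-j}.$$

See Appendix A.1. For regular instances, this gives $r^{O(r)}\ln(1/\epsilon)$ iterations. The factor $N_0$ comes from a packing argument, and the rest of this section shows that it is not an artifact.

### 2.2 A Counter Made of Eigenvectors

The next lemma builds a linear program whose solution runs through all $d$-digit numbers in base $d+1$. Each step is triggered by the bottom eigenvector of a matrix of order only $5d$.

**Lemma 1.** *Let $N=(d+1)^d$ and $m=5d$. There exist*

- *a polytope $Q$ with $O(d^2)$ variables and $O(d^2)$ linear constraints, each involving at most three variables;*
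- *an affine map $q\mapsto C(q)\in\mathbb S^m$, each entry of which depends on at most one variable;*
- *a linear function $w$, distinct points $q_1,\dots,q_N\in Q$, and nonzero vectors $a_1,\dots,a_{N-1}\in\mathbb R^m$;*
- *matrices $M_k\in\mathrm{cone}\{a_ia_i^T:i<k\}$ for $k\le N$;*

*such that the following hold for $C_k=C(q_k)$ and $\Phi_k(q)=w(q)-\langle C(q),M_k\rangle$.*

*(a) For $k<N$, the smallest eigenvalue of $C_k$ is $-1$. It is simple, with eigenvector $a_k$. Also $\lambda_{\min}(C_N)>-1$.*

*(b) $C_k[a_i]\ge0$ for $i<k$, and $\langle C_k,M_k\rangle=0$.*

*(c) $q_k$ is the unique minimizer of $\Phi_k$ on $Q$. Moreover $\Phi_k(q_i)-\Phi_k(q_k)\ge\gamma$ for $i\ne k$, where $\gamma=2^{-\mathrm{poly}}$.*

*The coefficients of $C$ and of the constraints are short fractions. The set $Q$ is bounded by $\mathrm{poly}$, and $w$ and $M_k$ are rational with norm and bit size at most $\mathrm{poly}$.*

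The construction is in Appendix A.2.

### 2.3 Smooth Objectives

By restarting the counter at every scale, we match Theorem 1.

**Theorem 2.** *There is a regular family of instances of (1), with $r=5d+1$ and $n=2r$, on which every run of FBS satisfies*

$$\epsilon_k\ge2^{-\mathrm{poly}}\cdot16^{-k/(d+1)^d}\qquad\text{for all }k\ge0.$$

See Appendix A.3. Fix a sufficiently large constant $c$, and consider strictly complementary instances of rank at most $r$ with $L,\tau,1/\lambda,1/\xi\le r^c$. For large $r$ and all $\epsilon\le2^{-r^c}$, Theorems 1 and 2 show that the worst-case iteration count is

$$r^{\Theta(r)}\ln(1/\epsilon).$$

### 2.4 Strongly Convex Quadratics

The objectives in Theorem 2 need not be strongly convex, whereas the simplex theorem of Yuan and Yan assumes restricted strong convexity. The next result shows that its matrix analogue fails even under full strong convexity.

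**Theorem 3.** *In each setting below there is a regular family of instances of (1), with $r=\Theta(d)$, such that the first $d^d$ iterates of FBS are uniquely determined and*

$$\epsilon_k\ge2^{-\mathrm{poly}}\qquad\text{for all }k\le d^d.$$

*(a) $f(X)=\frac12\|X-Y\|^2$, $n=r+1$, and $U^{(0)}$ consists of $O(d^2)$ atoms.*

*(b) $f$ is a quadratic with Hessian eigenvalues in $[1/\mathrm{poly},\mathrm{poly}]$, $n=O(d^2)$, and $U^{(0)}=\emptyset$.*

The two parts are proved in Appendices A.4 and A.5. Part (b) excludes every iteration bound that is polynomial in $n$, $L$, $\tau$, $1/\lambda$, $1/\xi$, the condition number and $\ln(1/\epsilon)$.

**Remark 1.** The stall occurs at an exponentially small error. This is unavoidable, because $\epsilon_k\le8L\tau^2/k$ always holds. Theorem 3 exhibits one stall. We do not prove that stalls can recur at all scales when $f$ is strongly convex and well conditioned.

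## 3 Extensions

### 3.1 Convex Sparse Approximation

Convex FBS adds the constraint $\sum_u\alpha_u=1$ to step 1 and starts from a nonempty set of atoms. It is the fully corrective Frank–Wolfe method on the spectrahedron $\{X\succeq0:\mathrm{tr}X=1\}$, with all selected atoms retained.

**Proposition 1.** *Theorem 1 holds unchanged for convex FBS. Theorems 2 and 3(b) hold for convex FBS started from a suitable single atom, with $n$ and $r$ increased by one.*

See Appendix A.6. On the instances obtained from Theorem 3(b), the method of Garber (2026, Theorem 1) gets below the stall level in $\mathrm{poly}$ iterations. Convex FBS needs more than $d^d$.

### 3.2 Minimizers without Strict Complementarity

Strict complementarity fails in noiseless low-rank recovery, where $\nabla f(\bar X)=0$. The simplex theorem covers this case. For matrices, FBS finds a rank-one $\bar X$ in one step if $f(X)=\frac12\|X-\bar X\|^2$. An arbitrarily small change of the Hessian makes the general $O(1/k)$ bound sharp.

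**Theorem 4.** *In both parts, $\bar X=e_1e_1^T$ and $\nabla f(\bar X)=0$.*

*(a) Let $0<\eta\le1/2$ and let $K\ge\eta^{-2}$ be an integer. There is a quadratic on $\mathbb S^{K+3}$, with Hessian eigenvalues in $[\frac1{1+\eta},\frac1{1-\eta}]$, for which the first $K$ iterates of FBS are unique and*

$$\epsilon_K\ge\frac{\eta^2}{135K}.$$

*(b) Let $K\ge1$, and on $\mathbb S^{K+2}$ let*

$$f(X)=\tfrac12(X_{11}+2X_{22}-1)^2+\tfrac12\sum_{(i,j)\ne(1,1)}X_{ij}^2 .$$

*Its Hessian eigenvalues lie in $[1/6,6]$. For a suitable starting atom and tie-breaking rule, convex FBS has $\epsilon_K\ge1/(768(K+1)^2)$.*

The proof is in Appendix A.7.

## 4 Application: Cutting Planes for Semidefinite Programs

The cutting-plane method of Kelley (1960), applied to a constraint $C(q)\succeq0$, solves a linear relaxation at each step. It then adds the cut $C(q)[a]\ge0$, where $a$ is a bottom eigenvector at the current solution.

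**Corollary 1.** *There is a feasible semidefinite program with $O(d^2)$ variables, $O(d^2)$ linear constraints, one matrix constraint of order $5d$, and polynomial bit size, on which the first $d^d$ iterates of this method are unique. At each of them the constrained matrix has smallest eigenvalue $-1$.*

See Appendix A.8.

## 5 Related Work

Geometric rates for fully corrective selection over finite dictionaries appear in Shalev-Shwartz et al. (2010), Yuan and Yan (2012), Lacoste-Julien and Jaggi (2015) and Locatello et al. (2017). For infinite dictionaries, Flinth et al. (2021) and Bredies et al. (2024) obtain such rates when finitely many atoms minimize the optimal gradient. Over $V_{psd}$ this forces $r=1$, a case that Garber (2019) treats for plain Frank–Wolfe.

For higher rank, the geometric rates we know of in the literature change the algorithm. Allen-Zhu et al. (2017), Ding et al. (2020) and Qi et al. (2026) compute blocks of eigenvectors. Garber (2025, 2026) adds away and pairwise steps chosen from the range of the iterate. Without the semidefinite constraint, Axiotis and Sviridenko (2021) obtain a bound linear in the rank by refitting a full matrix of coefficients. Our results show that refitting scalar weights cannot replace such changes.

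The classical $\Omega(1/k)$ lower bound (Jaggi, 2013) uses a minimizer whose support or rank grows with $k$. Recent polynomial lower bounds concern strongly convex sets (Halbey et al., 2026; Grimmer and Liu, 2026). They include an $\Omega(k^{-2})$ bound for the fully corrective method on a specially built set (arXiv:2612.16902). Behavior exponential in the dimension is known for Kelley's method on a nonsmooth function (Nesterov, 2004, Section 3.3), and for Wolfe's method on specially built polytopes (De Loera et al., 2018). In our examples the feasible set is fixed, and only the objective and the start are chosen.

Several of our tools are borrowed. The packing argument goes back to Kelley (1960), whose method is dual to the fully corrective one (Zhou et al., 2018). Counting with geometrically separated weights is in the tradition of Klee and Minty (1972). Encoding Boolean computation by linear constraints goes back to Dobkin et al. (1979). Appendix A.4 uses the stability of linear programs under small perturbations (Mangasarian and Meyer, 1979). Appendix A.3 uses smooth convex interpolation (Azagra and Mudarra, 2017; Taylor et al., 2017).

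## 6 Conclusion

For FBS, rank does not behave like sparsity. A dimension-free geometric rate can fail without strict complementarity. With it, the worst-case cost of halving the error is $r^{\Theta(r)}$ iterations, and a stall of length $r^{\Omega(r)}$ occurs even for strongly convex quadratics. It remains open whether such stalls can repeat indefinitely under strong convexity, and whether Theorem 3(b) holds with a constant condition number.

# Appendix

## A Technical Proofs

### A.1 The Proof of Theorem 1

We treat FBS and convex FBS together.

The function $\varphi=f-\langle\nabla f(X'),\cdot\rangle$ is minimized at $X'$. Bound $\varphi(X')\le\varphi(X+tuu^T)$ by (2) and optimize over $t$ and $u$. This gives

$$f(X)-f(X')-\langle\nabla f(X'),X-X'\rangle\ge\frac{\|\nabla f(X)-\nabla f(X')\|_2^2}{2L}. \tag{A.1}$$

In particular, all minimizers of $f$ over a convex set have the same gradient.

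Put

$$G_k=\nabla f(X^{(k)}),\quad P_k=G_k-\lambda_{\min}(G_k)I,\quad\nu_k=\langle G_k,X^{(k)}\rangle,\quad\delta_k=\nu_k-\lambda_{\min}(G_k).$$

Optimality in step 1 gives $P_k[u]\ge\delta_k$ for $u\in U^{(k)}$, and step 2 gives $P_ku^{(k+1)}=0$. Since either $\nu_k=0$ or $\tau=1$,

$$0\le\langle P_k,\bar X\rangle=\langle G_k,\bar X-X^{(k)}\rangle+\tau\delta_k\le\tau\delta_k-\epsilon_k .$$

For $a\in\mathrm{range}(\bar X)$ we have $aa^T\preceq\|a\|^2\bar X/\lambda$. Therefore

$$\epsilon_k\le\tau\delta_k,\qquad P_k[a]\le(\tau/\lambda)\,\delta_k\|a\|^2. \tag{A.2}$$

For $i\le j$, the point $X^{(i)}$ is feasible in subproblem $j$. So (A.1) gives

$$\|P_i-P_j\|_2^2\le8L(\epsilon_i-\epsilon_j),\qquad\|P_j-\bar P\|_2^2\le8L\epsilon_j. \tag{A.3}$$

**The first $K_0$ steps.** For FBS, (2) and (A.2) give $\epsilon_{k+1}\le\epsilon_k-\epsilon_k^2/(2L\tau^2)$. Hence $\epsilon_k\le2L\tau^2/k$.

For convex FBS, note that $X+\Delta$ is a convex combination of points $X\pm\|\Delta\|_*vv^T$, where $\|\cdot\|_*$ is the nuclear norm. Thus (2) implies $L$-smoothness in that norm, and $\epsilon_{k+1}\le(1-t)\epsilon_k+2Lt^2$ for $t\in[0,1]$. Taking $t=2/(k+2)$ gives $\epsilon_k\le8L/(k+2)$ for $k\ge1$.

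In both cases $\epsilon_k\le8L\tau^2/k$. By (A.3), $\|P_j-\bar P\|_2\le\xi/2$ for $j\ge K_0$.

**Contraction.** Let $k\ge K_0$, and project $u^{(k+1)},\dots,u^{(k+N_0+1)}$ onto $\mathrm{range}(\bar X)$. By volume comparison, two of these projections are within distance $\frac12\sqrt{\lambda/\tau}$. Say they come from $u=u^{(i+1)}$ and $v=u^{(j+1)}$, where $k\le i<j\le k+N_0$.

Write $z=u-v=a+b$, with $a$ in the range and $b$ orthogonal to it. Let $|\cdot|$ be the seminorm defined by $P_j$. Since $P_jv=0$ and $u\in U^{(j)}$, we have $|z|^2=P_j[u]\ge\delta_j$. By (A.2), $|a|\le|z|/2$. Hence

$$\|b\|\le\sqrt{2/\xi}\,|b|\le\tfrac32\sqrt{2/\xi}\,|z|.$$

It follows that

$$|z|^2=a^TP_jz+b^TP_jz\le\tfrac12|z|^2+\tfrac32\sqrt{2/\xi}\,|z|\,\|P_jz\|,$$

so $\delta_j\le18\|P_jz\|^2/\xi$. Now $P_jz=(P_j-P_i)u$, so (A.2) and (A.3) yield

$$\epsilon_j\le\frac{144L\tau}{\xi}(\epsilon_i-\epsilon_j).$$

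The errors are non-increasing, so $\epsilon_{k+N_0}\le\epsilon_k/(1+\xi/(144L\tau))$. Iterating proves the theorem. □

### A.2 The Proof of Lemma 1

We index by *states* $x\in\{0,\dots,d\}^d$ in lexicographic order. Every state except the last has a *pivot* $(\ell,J)$, where $\ell=\max\{l:x_l<d\}$ and $J=x_\ell+1$.

Digits are encoded by the unit vectors

$$\omega(j)=\Big(\frac{1-j^2}{1+j^2},\frac{2j}{1+j^2},0\Big)\in\mathbb R^3,\qquad 0\le j\le d .$$

For $i\ne j$ they satisfy

$$\|\omega(i)-\omega(j)\|^2=\frac{4(i-j)^2}{(1+i^2)(1+j^2)}\ge d^{-4}.$$

Set $\eta=1/(4d)$, $B=(d+2)d^4$ and $\theta=1/(128Bd)$.

**The polytope.** Attach the following bits to a state, with all indices in $\{1,\dots,d\}$:

- $y_{lj}=1$ iff $j\le x_l$;
- $p_{lj}=1$ iff $(l,j)$ is the pivot;
- for $l<l'$, $g_{ll'}=1$ iff $\{l,l'\}=\{\ell,i\}$ with $y_{iJ}=0$;
- for $j<j'$, $g'_{jj'}=1$ iff $\{j,j'\}=\{J,i\}$ with $y_{\ell i}=0$.

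At the last state, $p$, $g$ and $g'$ vanish.

A circuit with $O(d^2)$ NAND gates computes these bits from $y$. Indeed, with $y_{l0}=1$, compute

$$\pi_l=\neg y_{ld}\wedge\bigwedge_{i>l}y_{id},\qquad p_{lj}=\pi_l\wedge y_{l,j-1}\wedge\neg y_{lj},\qquad\pi'_j=\bigvee_lp_{lj}.$$

Then $y_{iJ}=\bigvee_j(\pi'_j\wedge y_{ij})$ and $y_{\ell i}=\bigvee_l(\pi_l\wedge y_{li})$, and each bit of $g$ or $g'$ needs $O(1)$ further gates.

The polytope $Q$ has three kinds of variables.

- There are inputs $y_{lj}\in[0,1]$.
- Each gate with inputs $\alpha,\beta$ has a variable $c\in[0,1]$, subject to $c\ge1-\alpha$, $c\ge1-\beta$ and $c\le2-\alpha-\beta$.
- There are partial sums $o_{ij}=o_{i,j-1}+y_{ij}(\omega(j)-\omega(j-1))\in\mathbb R^3$, with $o_{i0}=\omega(0)$.

Write $o_i=o_{id}$. Exactly one point $q_x\in Q$ has inputs $y(x)$. At that point the gates take their Boolean values and $o_i=\omega(x_i)$.

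**The matrix.** Use coordinates $s,s'\in\mathbb R^d$ and $z_1,\dots,z_d\in\mathbb R^3$. Let $t_i=\sum_{l>i}s_l$ and $\bar t_i=\sum_{l\le i}s_l$. Define the quadratic forms

$$\begin{aligned}
R(q)={}&\tfrac12(\|s\|^2+\|s'\|^2)-\sum_{l,j}\big(\eta(1-y_{lj})+(1-\eta)p_{lj}\big)s_ls'_j\\
&+\eta\sum_{l<l'}g_{ll'}s_ls_{l'}+\eta\sum_{j<j'}g'_{jj'}s'_js'_{j'},\\
\Pi(q)={}&\sum_i\big(\|z_i\|^2-2\langle z_i,t_io_i+\bar t_ie_3\rangle+t_i^2+\bar t_i^2\big).
\end{aligned}$$

Put $C(q)=(d+2)R(q)+B\,\Pi(q)-I$. Each entry depends on at most one variable.

Let $a(x,l,j)$ be the vector with $s=e_l$, $s'=e_j$, $z_i=\omega(x_i)$ for $i<l$, and $z_i=e_3$ for $i\ge l$. Its squared norm is $d+2$. For every $q$,

$$C(q)[a(x,l,j)]=-(d+2)\big(\eta(1-y_{lj})+(1-\eta)p_{lj}\big)+2B\sum_{i<l}\langle\omega(x_i),\omega(x_i)-o_i\rangle. \tag{A.4}$$

Finally, define

$$a_x=a(x,\ell,J),\qquad M_x=\sum_l\theta^l\sum_{j\le x_l}a(x,l,j)a(x,l,j)^T,\qquad w(q)=\frac{(d+2)\eta}{2}\sum_{l,j}\theta^ly_{lj}.$$

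For $j\le x_l$, the vector $a(x,l,j)$ equals $a_{x^\circ}$ for the earlier state $x^\circ=(x_1,\dots,x_{l-1},j-1,d,\dots,d)$. So $M_x$ lies in the required cone. The size claims follow directly from the definitions.

**Part (a).** At a state, $\Pi(q_x)=\sum_i\|z_i-t_i\omega(x_i)-\bar t_ie_3\|^2$. At the last state, $R=\frac12(\|s\|^2+\|s'\|^2)$, so $C+I\succ0$.

At any other state, put

$$\hat s=s-s'_Je_\ell,\qquad\hat s'=s'-s_\ell e_J,\qquad R^0=\tfrac12(\|s\|^2+\|s'\|^2)-s_\ell s'_J.$$

The bits $g,g'$ were chosen so that

$$R(q_x)=R^0-\eta\sum_{(l,j)\ne(\ell,J)}(1-y_{lj})\,\hat s_l\hat s'_j .$$

Since $\|\hat s\|^2+\|\hat s'\|^2\le4R^0$, the sum has absolute value at most $d\|\hat s\|\|\hat s'\|\le2dR^0$. Thus $\frac12R^0\le R(q_x)\le\frac32R^0$. The form $R^0$ is positive semidefinite, with kernel spanned by $(e_\ell,e_J)$. Hence $C(q_x)+I\succeq0$, and its kernel is spanned by $a_x$.

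**Part (b).** Let $x'>x$, and evaluate (A.4) for $a_x$ at $q_{x'}$. If $x'$ differs from $x$ before position $\ell$, the value is at least $-(d+2)+Bd^{-4}=0$. Otherwise $x'_\ell\ge J$, because all later digits of $x$ equal $d$, and the value is $0$. Also by (A.4), $C(q_x)$ vanishes on every vector used in $M_x$.

**Part (c).** For $q\in Q$, let $\Delta_i=\sum_j|y_{ij}-y_{ij}(x)|$. Then $\|\omega(x_i)-o_i\|\le2\Delta_i$. Using (A.4) and $p_{lj}\ge0$,

$$\begin{aligned}
\Phi_x(q)-\Phi_x(q_x)&\ge\frac{(d+2)\eta}{2}\sum_i\theta^i\Delta_i-4Bd\sum_i\Delta_i\sum_{l>i}\theta^l\\
&\ge\Big(\frac18-8Bd\theta\Big)\sum_i\theta^i\Delta_i=\frac1{16}\sum_i\theta^i\Delta_i .
\end{aligned}$$

So every minimizer has inputs $y(x)$ and therefore equals $q_x$. We may take $\gamma=\theta^d/16$. □

### A.3 The Proof of Theorem 2

We use the following theorem of Azagra and Mudarra (2017). Let $(X_i,G_i,f_i)$ be any family of points, vectors and real values in a Hilbert space. Suppose that, for all $i,j$,

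$$D_{ij}:=f_i-f_j-\langle G_j,X_i-X_j\rangle\ge\frac{\|G_i-G_j\|^2}{2L}. \tag{A.5}$$

Then some convex function $f$ with $L$-Lipschitz gradient has $f(X_i)=f_i$ and $\nabla f(X_i)=G_i$ for all $i$.

**The data.** Let $r=m+1$ and $n=2r$. Let $O(t)$ rotate the plane $(e_i,e_{r+i})$ by the angle $2t$ for each $i\le m$, and by $t$ for $i=r$. Fix $\zeta\in[\frac12,1)$ with $-\zeta<\lambda_{\min}(C_N)$. For small $\sigma,t_0>0$ to be chosen, set

$$t_p=(-1/4)^pt_0,\qquad O_p=O(t_p),\qquad u_p=O_pe_r,\qquad\delta_p=\tan^2(5t_p)/\zeta .$$

For each phase $p\ge1$ and each $1\le k\le N$, define

$$\begin{aligned}
X_{pk}&=u_{p-1}u_{p-1}^T+\sigma O_pM_kO_p^T,\\
G_{pk}&=O_p\big(\delta_pC_k\oplus(-\zeta\delta_p)\oplus I_r\big)O_p^T,\\
f_{pk}&=20t_p^2-\sigma\delta_pw(q_k).
\end{aligned}$$

Add the initial triple $(0,-u_0u_0^T,\frac12)$. Also add the limit triple $(\bar X,\,0_r\oplus I_r,\,0)$, where $\bar X=\sigma I_m\oplus1\oplus0_r$. We regard the limit as a phase with angle $0$.

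For $a\in\mathbb R^m$ and $\psi=t-t_p$,

$$\begin{aligned}
G_{pk}[O(t)e_r]&=\sin^2\psi-\zeta\delta_p\cos^2\psi,\\
G_{pk}[O(t)a]&=\sin^2(2\psi)\,\|a\|^2+\delta_p\cos^2(2\psi)\,C_k[a].
\end{aligned} \tag{A.6}$$

Since $t_{p-1}-t_p=-5t_p$, we get $G_{pk}[u_{p-1}]=0$. Together with Lemma 1(b), this shows that every triple has $\langle G,X\rangle=0$.

**Checking (A.5).** First take $i$ and $j$ in different phases, with angles $\alpha$ and $\beta$. Let $\mu=\max(|\alpha|,|\beta|)$. By (A.6),

$$D_{ij}=20(\alpha^2-\beta^2)-(4\alpha+\beta)^2+25\beta^2+e=4(\alpha-\beta)^2+e,$$

where $|e|\le\mathrm{poly}\cdot(\sigma+t_0^2)\mu^2$. Also $|\alpha-\beta|\ge\frac34\mu$. Choose $\sigma=1/\mathrm{poly}$ small enough, and $t_0^2\le\sigma$. Then $D_{ij}\ge\mu^2$ and $f_{pk}\ge t_p^2$, while $\|G_i-G_j\|^2\le\mathrm{poly}\cdot\mu^2$.

Next take $i=(p,k)$ and $j=(p,k')$ with $k\ne k'$. Then

$$D_{ij}=\sigma\delta_p\big(\Phi_k(q_{k'})-\Phi_k(q_k)\big)\ge\sigma\gamma\delta_p,\qquad\|G_i-G_j\|^2\le\mathrm{poly}\cdot\delta_p^2 .$$

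Choose $t_0=2^{-\mathrm{poly}}$ so that $\delta_1\le\sigma\gamma$.

Finally, every non-initial triple has $0\le f\le\frac14$ and $X[u_0]\ge\frac34$. So pairs involving the initial triple have $D_{ij}\ge\frac14$ and $\|G_i-G_j\|\le\mathrm{poly}$.

Hence (A.5) holds with $L\le\mathrm{poly}$. For the resulting $f$, the point $\bar X$ is a strictly complementary minimizer with $\xi=1$, $\lambda=\sigma$ and $\tau=1+\sigma m$.

**The run.** The first atom is $u_0$. We claim that phase $p$ selects $O_pa_1,\dots,O_pa_{N-1},u_p$ in this order. Suppose the run has followed this list up to position $(p,k)$. Then $X_{pk}$ lies in the current hull.

Atoms from earlier phases have $|\psi|\ge5|t_p|$ in (A.6). For them $\tan^2\psi\ge\zeta\delta_p$ and $\tan^2(2\psi)\ge4\zeta\delta_p\ge\delta_p$, so $G_{pk}$ is non-negative on them. By Lemma 1(b), it is also non-negative on the atoms already selected in phase $p$.

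Thus $X_{pk}$ satisfies (3), and every solution of the subproblem has value $f_{pk}$ and gradient $G_{pk}$. The smallest eigenvalue of $G_{pk}$ is simple. Its eigenvector is $O_pa_k$ if $k<N$, and $u_p$ if $k=N$. This proves the claim, and so

$$\epsilon_{(p-1)N+k}=f_{pk}\ge t_0^2\,16^{-p}. \qquad\square$$

### A.4 The Proof of Theorem 3(a)

We turn the constraints of $Q$ into initial atoms. The gradient will then solve the linear programs of Lemma 1.

**A rank-one description of $Q$.** Add dummy variables fixed at zero, so that the number of variables is $\binom{m'}2$ with $m'=O(d)$. Let $A(q)\in\mathbb S^{m'}$ have zero diagonal and off-diagonal entries $q/B'$. Here the integer $B'\le\mathrm{poly}$ is chosen so that $\|A(q)\|_2\le\frac12$ on $Q$. Put

$$\Lambda(q)=C(q)\oplus A(q)\oplus A(q)\oplus A(q),\qquad\Lambda_k=\Lambda(q_k).$$

If the variable $q_{uv}$ is stored at position $(u,v)$, then $A(q)[\frac12cB'e_u+e_v]=c\,q_{uv}$. So any linear form in three variables is a sum of evaluations of the last three blocks, at one vector each.

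Among block-diagonal matrices $\Lambda=\Lambda^0\oplus\dots\oplus\Lambda^3$, the polytope $\Lambda(Q)$ is cut out by four groups of conditions:

1. the last three blocks have zero diagonal;
2. their off-diagonal entries agree;
3. the stored variables $q$ satisfy the constraints of $Q$;
4. $\Lambda^0[v]=C(q)[v]$ for all $v$ of the form $e_i$ or $e_i+e_j$.

In the last group, the right side involves at most three variables. We therefore have $O(d^2)$ constraints $c$, each of the form

$$\langle\Lambda,E_c\rangle=\beta_c\quad\text{or}\quad\langle\Lambda,E_c\rangle\ge\beta_c,\qquad E_c=\bigoplus_{i=0}^3v_c^i(v_c^i)^T,$$

where the entries of $v_c^i$ are short fractions. Delete redundant constraints so that the $E_c$ are nonzero and distinct, keeping equations in preference to inequalities. Let $\mathcal E$ be the set of equations. Groups 1 and 4 give $\sum_{c\in\mathcal E}E_c\succeq I$.

**Multipliers.** Choose a block-diagonal $W$, of polynomial norm and bit size, with $\langle W,\Lambda(q)\rangle=w(q)$. By Lemma 1(c), $\Lambda_k$ is the unique minimizer of $\langle W-M_k,\cdot\rangle$ on $\Lambda(Q)$.

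The vertices of a rational polytope have bit size polynomial in that of its description (Schrijver, 1986, Chapter 10). So every other vertex is worse by at least $2^{-\mathrm{poly}}$. Hence there is $\gamma_1=2^{-\mathrm{poly}}$ such that $\Lambda_k$ also minimizes $\langle W-M_k+t\Lambda_k,\cdot\rangle$ for $0\le t\le\gamma_1$. By linear programming duality,

$$W-M_k+t\Lambda_k=\sum_c\mu_cE_c, \tag{A.7}$$

where the sum runs over constraints tight at $\Lambda_k$, and $\mu_c\ge0$ for inequalities.

By Carathéodory's theorem we may take the $E_c$ in (A.7) to be linearly independent. Cramer's rule then gives $\sum_c|\mu_c|\le1/\sigma$ for some $\sigma=2^{-\mathrm{poly}}$, uniformly in $k$ and $t$. Decrease $\sigma$ if needed so that $\sigma\|W\|\le\frac12$.

**The instance.** Add a trivial constraint $c=0$, not counted in $\mathcal E$, with $v_0^i=0$ and $\beta_0=0$. Take an integer $T\le\mathrm{poly}$ with $T^2\ge1+\max_c|\beta_c|$, and put

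$$H=|\mathcal E|+2,\qquad\delta=\min\{\sigma\gamma_1/2,\ 1/(2HT^2)\}.$$

For each $c$, the set $U^{(0)}$ contains the normalizations of all vectors

$$\Big(\pm v_c^0,\ \pm v_c^1,\ \pm v_c^2,\ \pm v_c^3,\ T,\ \varsigma_1T,\ \varsigma_2T,\ \varsigma_1\varsigma_2\sqrt{\delta(T^2-\beta_c)}\Big), \tag{A.8}$$

where the four signs and $\varsigma_1,\varsigma_2\in\{\pm1\}$ vary independently. Their outer products average to

$$\bar E_c=E_c\oplus T^2I_3\oplus\delta(T^2-\beta_c).$$

Define

$$\Sigma=\Big(\sum_{c\in\mathcal E}E_c+\sigma W\Big)\oplus HT^2I_3,\qquad Y=\Sigma\oplus(-1).$$

Then $\frac12I\preceq\Sigma\preceq\mathrm{poly}\cdot I$. The minimizer is $\bar X=\Sigma\oplus0$, and its gradient is $0\oplus1$. So the family is regular and $r=\Theta(d)$.

**The run.** Suppose $a_1,\dots,a_{k-1}$ have been added. Let

$$\hat\Lambda=\Lambda_k\oplus(-I_3/3),\qquad\Gamma=\delta\hat\Lambda\oplus1.$$

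On a vector (A.8), the form $\Gamma$ takes the value $\delta(\langle\Lambda_k,E_c\rangle-\beta_c)\ge0$. By Lemma 1(b), it is also non-negative on $a_1,\dots,a_{k-1}$.

For $g\in[1,2]$, apply (A.7) with $t=g\delta/\sigma$. For $c\ne0$, put $\alpha_c=\sigma\mu_c+\mathbf 1[c\in\mathcal E]$. These weights are non-negative and sum to at most $H-1$. Choose $\alpha_0\ge0$ so that the total weight is $H-g\delta/(3T^2)$. Then the current hull contains

$$X=\sigma M_k+\sum_c\alpha_c\bar E_c=(\Sigma+g\delta\hat\Lambda)\oplus h(g),$$

where $h(g)=\delta\sum_c\alpha_c(T^2-\beta_c)\in[\delta,1]$.

Only tight constraints have positive weight, so $\langle\Gamma,X\rangle=0$. This says that $h(g)=-\delta\langle\hat\Lambda,\Sigma+g\delta\hat\Lambda\rangle$, which is continuous in $g$. Hence some $g\in[1,2]$ satisfies $g=1+h(g)$. For this $g$,

$$\nabla f(X)=X-Y=g\Gamma .$$

So $X$ satisfies (3) and equals $X^{(k-1)}$. For $k<N$, the smallest eigenvalue of $\Gamma$ is simple with eigenvector $a_k$, which continues the induction. Finally, for all $k\le N$,

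$$\epsilon_{k-1}\ge\langle\nabla f(\bar X),X-\bar X\rangle=h(g)\ge\delta .$$

Since $N-1\ge d^d$, the proof is complete. □

### A.5 The Proof of Theorem 3(b)

We add coordinates that make FBS select the initial atoms of Appendix A.4 by itself.

Let $b_1,\dots,b_p$ be those distinct unit vectors, so $p=O(d^2)$. In (A.8), the last coordinate is determined by the others. Hence two distinct vectors (A.8) differ by at least $1/\mathrm{poly}$ in some coordinate. They also share the coordinate $T$ and have norm at most $\mathrm{poly}$. Therefore $\langle b_i,b_j\rangle^2\le1-\rho$ for $i\ne j$, with $\rho=1/\mathrm{poly}$.

Put $B_0=0$ and $B_j=(1+1/\rho)b_jb_j^T-I/\rho$. The only positive eigenvalue of $B_j$ is $1$, with eigenvector $b_j$. Also $B_j[b_i]<0$ for $i\ne j$.

**The instance.** For $z=(t,s)\in\mathbb R^p\times\mathbb R$, define

$$\mathcal Az=\sum_jt_j(B_j-B_{j-1})+sY,\qquad h(z)=\tfrac12\sum_j(t_j+2s-1)^2+\tfrac12(s-2p-1)^2 .$$

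The function $h$ is $1/(9p)$-strongly convex.

Enlarge the matrices by $p+1$ rows and columns. Call the original block $Z$. Write the new diagonal entries as $2j\Omega t_j$ for $j\le p$, followed by $16p^2\Omega s$. Let $O$ collect all remaining entries, and set

$$f(X)=\tfrac12\|Z\|^2-\langle Z,\mathcal Az\rangle+\Omega h(z)+\tfrac12\|O\|^2 .$$

If $36p\|\mathcal A\|^2\le\Omega\le\mathrm{poly}$, where $\|\mathcal A\|$ is the operator norm, then the Hessian eigenvalues lie in $[1/\mathrm{poly},\mathrm{poly}]$.

**The subproblems.** Suppose every selected atom either lies in the original block or is a new coordinate vector. Atoms of the first kind generate a cone $\mathcal K$, and those of the second kind restrict $z$ to a face $\mathcal F$ of the non-negative orthant. The solution has $O=0$ and $Z=\mathrm{proj}_{\mathcal K}(\mathcal Az)$. Its gradient is the direct sum of a matrix on the original block and a diagonal matrix.

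Let $z^\circ$ minimize $h$ on $\mathcal F$. In all cases below, $\|z^\circ\|\le\sqrt p$. Strong convexity of $h$ gives

$$\|z-z^\circ\|\le9p\|\mathcal A\|\|Z\|/\Omega\le9p\|\mathcal A\|^2\|z\|/\Omega .$$

So we can fix $\Omega\le\mathrm{poly}$ such that $\|z-z^\circ\|\le\frac12$ and the gradient is within $1/(20p^2)$, in spectral norm, of

$$\big(\mathrm{proj}_{\mathcal K}(\mathcal Az^\circ)-\mathcal Az^\circ\big)\ \oplus\ \mathrm{diag}\Big(\frac{\partial_{t_j}h(z^\circ)}{2j}\Big)\ \oplus\ \frac{\partial_sh(z^\circ)}{16p^2}. \tag{A.9}$$

If $\mathrm{proj}_{\mathcal K}(\mathcal Az^\circ)=0$, then $(Z,z)=(0,z^\circ)$ satisfies (3), and (A.9) is the exact gradient.

**The first $2p+1$ steps.** We claim that FBS selects $t_1,b_1,\dots,t_p,b_p,s$, where $t_j$ and $s$ stand for their coordinate vectors.

Suppose the selected new coordinates are $t_1,\dots,t_i$. Then $z^\circ$ has ones in these positions and zeros elsewhere, so $\mathcal Az^\circ=B_i$. In (A.9), the entry for $t_j$ is $0$ if $j\le i$ and $-1/(2j)$ if $j>i$. The entry for $s$ lies in $[-\frac5{16p},-\frac1{8p}]$. In particular, the first atom is $t_1$.

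Before $b_i$ is selected, $\mathrm{proj}_{\mathcal K}(B_i)=0$. The first block of the gradient is then exactly $-B_i$, and its eigenvalue $-1$ is the unique smallest. So $b_i$ is selected.

After that, $\mathrm{proj}_{\mathcal K}(B_i)=b_ib_i^T$, and the first block of (A.9) is positive semidefinite. The smallest eigenvalue of (A.9) belongs to $t_{i+1}$ if $i<p$, and to $s$ if $i=p$. It is separated from the others by at least $1/(8p^2)$. The true gradient has the same block structure, so it selects exactly that coordinate. This proves the claim.

**The remaining steps.** Now $z^\circ=(0,1)$ and $\partial_{t_j}h(z^\circ)=1$. For every $\mathcal K$, the gradient entries for the $t_j$ are at least $1/(4p)$. Hence $t=0$. Also $s\in[\frac12,\frac32]$, the gradient entry for $s$ is zero, and $Z=s\,\mathrm{proj}_{\mathcal K}(Y)$. The first block of the gradient is $s$ times the gradient in Appendix A.4. So FBS selects $a_1,\dots,a_{N-1}$.

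Taking $\mathcal K$ to be the whole semidefinite cone gives the global minimizer

$$\bar X=\bar s(\Sigma\oplus0)\oplus0_p\oplus16p^2\Omega\bar s,\qquad\bar s\in[\tfrac12,\tfrac32].$$

It is strictly complementary with gap $1/(4p)$, so the family is regular. While the counter runs, the last diagonal entry of $Z$ is at least $s\delta$. Therefore

$$\epsilon_k\ge\langle\nabla f(\bar X),X^{(k)}\rangle\ge\bar ss\delta\ge\delta/4 .$$

Earlier errors are at least as large. □

### A.6 The Proof of Proposition 1

The upper bound was proved in Appendix A.1. For the lower bounds, choose $\bar\tau\le\mathrm{poly}$ at least twice the trace of $\bar X$ and of each iterate exhibited above. On $\mathbb S^{n+1}$ define

$$\tilde f\begin{pmatrix}X&x\\x^T&x_0\end{pmatrix}=f(\bar\tau X)+\|x\|^2+\tfrac12(\mathrm{tr}X+x_0-1)^2,$$

and start from the atom $e_{n+1}$.

At the point $X^{(k)}/\bar\tau\oplus(1-\mathrm{tr}X^{(k)}/\bar\tau)$, the gradient is $\bar\tau\nabla f(X^{(k)})\oplus0$. By (3), this point solves the convex subproblem. The smallest eigenvalue is negative, so the next atom is the same as before.

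The same map sends $\bar X$ to a strictly complementary minimizer. All parameters change by polynomial factors, including the Hessian bounds in Theorem 3(b). □

### A.7 The Proof of Theorem 4

Call $\mathrm{span}(e_1,e_2)$ the *plane*, and call the other coordinate vectors *decoys*. Angles are measured between lines. The decoys will be selected whenever an atom close to $e_1$ would otherwise be chosen.

**Lemma 2.** *Let $B>0$, and define $\theta\in(0,\pi/8)$ by $\tan^2(2\theta)=1/(B+1)$. Let $u$ be a unit vector in the plane at angle $\theta$ from $e_1$.*

*(i) Let $G\in\mathbb S^2$ have smallest eigenvalue $-\delta$. Suppose $G_{11}<0$, $G[u]\ge0$ and $G_{22}\le B\delta$. Then its bottom eigenvector is at angle at least $\theta$ from $e_1$.*

*(ii) Let $X$ be a non-negative combination of decoy atoms and of planar atoms at angle at least $\theta$ from $e_1$. Then $\|X-e_1e_1^T\|\ge1/(4(B+2))$.*

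*Proof.* (i) The other eigenvalue is $G_{11}+G_{22}+\delta\le(B+1)\delta$. Let $\psi$ be the angle between $u$ and the bottom eigenvector. Then

$$0\le G[u]\le\delta\big((B+1)\sin^2\psi-\cos^2\psi\big).$$

So $\psi\ge2\theta$, and the triangle inequality applies.

(ii) The matrix $W=\mathrm{diag}(-\sin^2\theta,\cos^2\theta,0,\dots,0)$ has norm at most $1$ and is non-negative on all these atoms. Hence

$$\|X-e_1e_1^T\|\ge\langle W,X-e_1e_1^T\rangle\ge\sin^2\theta\ge\tfrac14\sin^2(2\theta)=\frac1{4(B+2)}. \qquad\square$$

**Part (a).** Let $B=\sqrt{K+1}/\eta$ and $\beta=(2(B+1))^{-1/2}$. Then $B\ge4$ and $\beta\le\eta$. Take $c_1>\dots>c_K$ in the interval $((K+1)^{-1/2},K^{-1/2})$. Choose $c_{K+1}>0$ so that $\sum_jc_j^2=1$, and note that $c_{K+1}<c_K$.

The four matrices

$$E_1=e_1e_1^T,\quad E_2=e_2e_2^T,\quad S=\frac{e_1e_2^T+e_2e_1^T}{\sqrt2},\quad D=\mathrm{diag}(0,0,c_1,\dots,c_{K+1})$$

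are orthonormal. Define the self-adjoint operator

$$\mathcal TG=G+\beta\big(\langle G,E_1\rangle S+\langle G,S\rangle E_1\big)+\eta\big(\langle G,E_2\rangle D+\langle G,D\rangle E_2\big).$$

Its eigenvalues are $1$, $1\pm\beta$ and $1\pm\eta$. Let $f(X)=\frac12\langle X-E_1,\mathcal T^{-1}(X-E_1)\rangle$. The gradient $G$ at $X$ satisfies $X-E_1=\mathcal TG$.

At $X=0$, we have $G=-(E_1-\beta S)/(1-\beta^2)$. So the first atom $u$ is planar, and its angle $\theta$ from $e_1$ satisfies $\tan(2\theta)=\sqrt2\beta$. This is the angle of Lemma 2.

Suppose that, after $1\le k<K$ steps, all atoms are as in Lemma 2(ii). Then $G$ is the direct sum of a planar block and a diagonal matrix. By (3), $G[u]\ge0$ and $G_{11}=-2f(X)<0$. Some decoy $j\le K$ is still unused, and $X-E_1=\mathcal TG$ shows that its gradient entry is $-\eta c_jG_{22}$.

If a planar atom is selected, with eigenvalue $-\delta$, then $\delta\ge\eta c_jG_{22}$. Hence $G_{22}\le B\delta$, and Lemma 2(i) continues the induction. Provided the smallest eigenvalue is always simple, we conclude that

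$$\epsilon_K\ge\frac1{2(1+\eta)\cdot16(B+2)^2}\ge\frac1{108B^2}\ge\frac{\eta^2}{135K}.$$

It remains to exclude ties. The smallest eigenvalue is negative, and used decoys have non-negative entries. The planar block has only one negative eigenvalue, and the $c_j$ are distinct. So the only possible tie is between the plane and the first unused decoy.

The value of $f$ and the planar block of $G$ depend on $D$ only through $\langle X,D\rangle$, which involves only used decoys. We may therefore choose the $c_j$ one at a time. Once $c_1,\dots,c_{j-1}$ are fixed, the run that never selects decoy $j$ or a later one does not depend on $c_j$. Its first $K$ steps rule out at most $K$ values of $c_j$, and we avoid them.

**Part (b).** The Hessian eigenvalues are $1$ and $3\pm2\sqrt2$. Take $B=2K$, start from the atom $u$ of Lemma 2, and break ties by choosing a planar vector or a decoy.

Let $\Delta=X_{11}+2X_{22}-1$. On the spectrahedron, $\Delta=X_{22}-\sum_{j>2}X_{jj}$. Put

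$$\nu=\langle\nabla f(X),X\rangle=2f(X)+\Delta,\qquad G=\nabla f(X)-\nu I.$$

Suppose all atoms so far are as in Lemma 2(ii). At the current iterate, $G[u]\ge0$, $G_{11}=-2f(X)<0$, and $G_{22}=\Delta+X_{22}-2f(X)\le2X_{22}$. For decoys, $G_{jj}=X_{jj}-\nu$.

If $i\le K-1$ decoys have been used, optimality gives each of them weight $\max(\nu,0)$. Thus $\nu+i\max(\nu,0)=X_{22}+2f(X)$, which implies $\nu\ge X_{22}/K$.

An unused decoy has entry $-\nu$. So a planar atom with eigenvalue $-\delta$ is selected only if $\delta\ge\nu$, and then $G_{22}\le2K\delta$. Lemma 2 applies as before and gives

$$\epsilon_K\ge\frac1{12}\cdot\frac1{64(K+1)^2}. \qquad\square$$

### A.8 The Proof of Corollary 1

Take an integer $c\le\mathrm{poly}$ with $c>\max_k\mathrm{tr}M_k$. Consider the feasible program

$$\min\ w(q)+ct,\quad\text{s.t. }q\in Q,\ t\ge0,\ C(q)+tI\succeq0 .$$

Suppose the cuts from $a_1,\dots,a_{k-1}$ have been added. They imply $\langle C(q),M_k\rangle+t\,\mathrm{tr}M_k\ge0$. Hence

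$$w(q)+ct\ge\Phi_k(q)+(c-\mathrm{tr}M_k)\,t\ge w(q_k).$$

By Lemma 1(c), equality holds only at $(q_k,0)$. By Lemma 1(b), this point satisfies the cuts, so it is the next iterate. For $k<N$, Lemma 1(a) shows that its smallest eigenvalue is $-1$ and that the next cut comes from $a_k$. □
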